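# Explicit bounds for subgeometric ergodicity by a single induction

Claude

*Autonomous unpublished manuscript*

**Key words** Markov chains, subgeometric drift, computable bounds, comparison argument, Jensen's inequality.

## 1 Introduction

This note gives a short proof of the convergence bounds of Andrieu and Fort [1] for Markov chains that satisfy a concave drift condition and an $m$-step minorization. The bounds depend on the kernel only through the data of these two conditions. They therefore hold uniformly over families of kernels, as the analysis of adaptive algorithms requires.

Let $P$ be a transition kernel on a space $\mathsf X$ whose $\sigma$-field is countably generated. For a signed measure $\mu$ and a measurable $f\ge0$, write $\|\mu\|_f=|\mu|(f)=\sup_{|g|\le f}|\mu(g)|$ and $\|\mu\|_{\rm TV}=\|\mu\|_{\mathbf 1}$. Suppose that
$$PV\le V-\phi\circ V+b\mathbf 1_{\mathcal C},\tag{1.1}$$
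where $\phi$ is concave and sublinear. Suppose also that $\mathcal C$ lies in a level set $\{V\le v\}$, with $\phi(v)>b$, on which $P^m$ is minorized. With $r$ the rate attached to $\phi$ in [4], we prove that
$$\sum_{k\ge0}\|P^k(x,\cdot)-P^k(x',\cdot)\|_{r(k)+\phi\circ V}\le R\,\big(V(x)+V(x')\big),$$
and that each term is at most $R\,\phi(V(x)+V(x'))$. The constant $R$ is explicit.

The main results of [1], Theorems 3.6 and 3.7, follow. The second is obtained as stated, while the first needs a correction. It bounds the series by a constant plus two expectations, each printed with coefficient $1$, although its proof carries a factor $2$ [1, (4.14)] and further constants. We show by an example that no common coefficient below $2$ is possible, and we prove the bound with coefficients $2$ and $2+\eta$ for every $\eta>0$.

The existing explicit bounds on this series [1, 2, 5] are proved in three stages. One builds a coupled process, bounds moments of its excursions with a sequence of time-dependent Lyapunov functions, and adds up the excursions until coupling succeeds. We need none of these stages. By Jensen's inequality, the partial sums of $\frac12\sum_k r(k)\|P^k(x,\cdot)-P^k(x',\cdot)\|_{\rm TV}$ satisfy a drift inequality in reverse. A suitable affine function of $V(x)+V(x')$ satisfies it in the usual direction. An induction compares the two, for every $m$.

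Section 2 lists the hypotheses. Section 3 states the bounds, first for polynomial and then for general rates, and discusses earlier work. Section 4 contains the proofs.

## 2 Hypotheses and definitions

We make two assumptions.

**H1** Inequality (1.1) holds for a measurable $V:\mathsf X\to[1,\infty)$, a measurable set $\mathcal C$, a constant $b\ge0$, and a concave, nondecreasing, differentiable $\phi:[1,\infty)\to(0,\infty)$ with $\phi'(t)\to0$ as $t\to\infty$.

**H2** There is $v\ge1$ such that $\phi(v)>b$ and $\mathcal C\subset\mathcal D:=\{V\le v\}$. There are an integer $m\ge1$, a constant $\epsilon\in(0,1]$ and a probability measure $\nu$ such that $P^m(x,\cdot)\ge\epsilon\nu$ for all $x\in\mathcal D$.

Assumptions A1–A3 of [1] consist of H1, aperiodicity, the conditions $\sup\phi>b$ and $\sup_{\mathcal C}V<\infty$, and a minorization $P^\iota(x,\cdot)\ge\epsilon_0\nu_0$ on $\mathcal C$ with $\nu_0(V)<\infty$. The bounds of [1] are expressed through a level $v_2\ge\sup_{\mathcal C}V$ with $\phi(v_2)>b$, and through the minorization constants $m,\epsilon$ of $\{V\le v_2\}$. These are the constants of H2 with $v=v_2$. We recall why they exist.

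**Proposition 2.1.** *Under A1–A3 of [1], H2 holds for every $v\ge\sup_{\mathcal C}V$ such that $\phi(v)>b$.*

*Proof.* Iterating (1.1) gives $n\phi(1)\le V(x)+b\sum_{k<n}P^k(x,\mathcal C)$, so
$$b\sum_{k<n}P^{k+\iota}(x,\cdot)\ge\epsilon_0\big(n\phi(1)-V(x)\big)\nu_0 .$$
Taking $n$ large shows that $P$ is $\nu_0$-irreducible and that $\{V\le v\}$ is petite, meaning that a mixture of iterates of $P$ is minorized on it. For an irreducible aperiodic kernel every petite set is small, meaning that a single iterate is minorized on it [8, Theorem 5.5.7]. $\square$

No outside result on Markov chains is used from here on. Set
$$H(t)=\int_1^t\frac{ds}{\phi(s)},\qquad r=\phi\circ H^{-1}=(H^{-1})',\qquad \psi(s)=\phi(1+s)\quad(s\ge0).$$
Since $\phi$ grows at most linearly, $H$ maps $[1,\infty)$ onto $[0,\infty)$. The rate $r$, written $r_\phi$ in [1], is nondecreasing, and $r(0)=\phi(1)$. As $H^{-1}(k)=1+\int_0^kr(t)\,dt$, we have
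$$r(k)\le\psi\big(r(0)+\dots+r(k)\big).\tag{2.1}$$
The function $\psi$ is concave, $\psi(0)>0$ and $\psi'\to0$. Hence
$$\psi(s)/s\ \text{ decreases strictly to }0,\quad\text{and so}\quad\psi(\theta s)\le\theta\psi(s)\ \text{ for }\theta\ge1.\tag{2.2}$$
Finally, Jensen's inequality $\gamma(\psi\circ h)\le\psi(\gamma(h))$, for integrable $h\ge0$, holds for every measure $\gamma$ of mass at most $1$. Indeed, the missing mass can be put on the value $0$.

## 3 Main results

### 3.1 Notations

Put $c=m(\phi(v)+b)/\epsilon$. By (2.2) we can choose $a\ge1$ such that
$$\psi\big(a(2v+c)\big)\le a\big(\phi(v)-b\big).\tag{3.1}$$
Define
$$U(x,x')=a\big(V(x)+V(x')+c\big),\qquad R=2a(2+c)\Big(2+\frac b{\phi(1)}\Big).$$
The constants $a,c,R$ depend only on $\phi,b,\epsilon,m,v$. Write $\mu_k^{x,x'}=P^k(x,\cdot)-P^k(x',\cdot)$. The norms of this measure are measurable in $(x,x')$ because the $\sigma$-field is countably generated. All our bounds come from the following estimate.

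**Proposition 3.1.** *Assume H1–H2. For all $x,x'$,*
$$\sum_{k\ge0}r(k)\|\mu_k^{x,x'}\|_{\rm TV}\le2U(x,x'),\qquad \sup_{k\ge0}\,r(k)\|\mu_k^{x,x'}\|_{\rm TV}\le2\psi\big(U(x,x')\big).$$

### 3.2 Explicit bounds for polynomial ergodicity

When $\phi$ is a power, every constant has a closed form.

**Theorem 3.2.** *Assume H1–H2 with $\phi(t)=\beta t^{1-\alpha}$, where $\beta>0$ and $0<\alpha<1$. One may take $a=\{\phi(1+2v+c)/(\phi(v)-b)\}^{1/\alpha}$. For $1\le\kappa\le1/\alpha$ and all $x,x'$,*
$$\sum_{k\ge0}(1+\alpha\beta k)^{\kappa-1}\|\mu_k^{x,x'}\|_{V^{1-\kappa\alpha}}\le\frac R\beta\big(V(x)+V(x')\big),$$
*and each term of the series is at most $R\,(V(x)+V(x'))^{1-\alpha}$.*

### 3.3 Explicit bounds for subgeometric ergodicity

Let $\mathcal I$ be the class of pairs $(\Psi_1,\Psi_2)$ of nonnegative measurable functions such that $\Psi_1(s)\Psi_2(t)\le s+t$ for all $s,t>0$. It contains the pairs used in [1], namely the inverse Young pairs, $(\mathrm{Id},\mathbf 1)$ and $(\mathbf 1,\mathrm{Id})$.

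Under $\bar{\mathbb E}_{x,x'}$, let $(\Phi_k)$ and $(\Phi'_k)$ be independent chains with kernel $P$, started at $x$ and $x'$. Set $T_0=\inf\{k\ge0:(\Phi_k,\Phi'_k)\in\mathcal D\times\mathcal D\}$ and
$$A(x,x')=\bar{\mathbb E}_{x,x'}\Big[\sum_{k<T_0}\phi\big(V(\Phi_k)+V(\Phi'_k)\big)\Big],\qquad B(x,x')=\bar{\mathbb E}_{x,x'}\Big[\sum_{k<T_0}r(k)\Big].$$
For $\eta>0$, put
$$R_\eta=\sup_{n\ge0}\Big\{2vR\,\frac{r(n)}{r(0)}-\eta\sum_{k<n}r(k)\Big\}.$$

**Theorem 3.3.** *Assume H1–H2. For all $(\Psi_1,\Psi_2)\in\mathcal I$ and all $x,x'$,*
$$\sum_{k\ge0}\Psi_1(r(k))\,\|\mu_k^{x,x'}\|_{\Psi_2(\phi\circ V)}\le R\,\big(V(x)+V(x')\big).\tag{3.2}$$
*Moreover, for every $\eta>0$ the constant $R_\eta$ is finite, and*
$$\sum_{k\ge0}\Psi_1(r(k))\,\|\mu_k^{x,x'}\|_{\Psi_2(\phi\circ V)}\le R_\eta+2A(x,x')+(2+\eta)B(x,x').\tag{3.3}$$

Inequality (3.3) is the corrected form of [1, Theorem 3.6], and (3.2) is the consequence displayed after that theorem. The next statement is [1, Theorem 3.7].

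**Theorem 3.4.** *Assume H1–H2. For all $(\Psi_1,\Psi_2)\in\mathcal I$, all $k\ge0$ and all $x,x'$,*
$$\Psi_1(r(k))\,\|\mu_k^{x,x'}\|_{\Psi_2(\phi\circ V)}\le R\,\phi\big(V(x)+V(x')\big).$$
*If $\lambda,\lambda'$ are probability measures with $\iint\phi(V(x)+V(x'))\,\lambda(dx)\lambda'(dx')<\infty$, then*
$$\lim_{k\to\infty}\Psi_1(r(k))\,\|\lambda P^k-\lambda'P^k\|_{\Psi_2(\phi\circ V)}=0 .$$

*Remark 1 (the correction is necessary).* The right side of (3.3) cannot be replaced by a constant plus $\theta(A+B)$ for any $\theta<2$. The statement printed in [1] has $\theta=1$.

To see this, take $\mathsf X=\{0,1,2,\dots\}$, with $P(x,\cdot)=\delta_{x-1}$ for $x\ge1$ and $P(0,\cdot)=\frac34\delta_0+\frac14\delta_1$. Assumptions A1–A3 hold with
$$V(x)=2x+1,\qquad\phi(t)=2-1/t,\qquad\mathcal C=\{0\},\qquad b=3/2,$$
and the levels $v_1=5$, $v_2=7$ are admissible in [1]. Start from $(x,x+1)$. Then $T_0\le x$ and $\phi,r\le2$, so $A+B\le4x$. For $k\le x$ we have $\mu_k^{x,x+1}=\delta_{x-k}-\delta_{x+1-k}$. With the inverse Young pair $\Psi_1(s)=\Psi_2(s)=\sqrt{2s}$, the series is therefore at least
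$$4\sum_{k\le x}\sqrt{r(k)\,\phi(V(x-k))}=8x-o(x),$$
because $r$ and $\phi$ both tend to $2$. This proves the claim. We do not decide whether (3.3) holds with $\eta=0$ and some finite constant.

### 3.4 Earlier works on computable bounds

- *Douc, Fort, Moulines and Soulier (2004).* Condition (1.1), the rate $r$, its log-concavity and the interpolation by Young functions come from [4], where the constants are not made explicit. That paper also introduces the Lyapunov functions $H^{-1}(H\circ V+k)-H^{-1}(k)$. They underlie [1, 2, 5] and, in continuous time, Hairer's exposition [6]. They play no part here.

- *Andrieu and Fort (2005).* The proof in [1] uses a non-Markovian coupling when $m>1$. It also uses a bivariate drift inequality [1, (3.1)] which can fail. In the example of Remark 1, the mean decrease of $V(x)+V(x')$ from $(0,x')$, $x'\notin\mathcal D$, is $3/2$, which is less than $\phi(V(0)+V(x'))$. Our factor $a$ repairs this. A Jensen inequality close to (4.1) below appears for the coupling time in [1, (4.10)], where it is applied after the series has been bounded. We use it to bound the series itself.

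- *Douc, Moulines and Soulier (2006).* The short coupling argument of [5], written for $m=1$, bounds the series by moments of hitting times. The estimates of those moments are quoted from other papers. Our definition of $R_\eta$ follows Step 4 of their proof.

- *Andrieu, Fort and Vihola (2015).* The closest result to (3.2) is [2, Theorem 3], which simplifies [1] and also covers inhomogeneous chains. Its proof takes a coupling construction, five lemmas and two quoted propositions. It assumes $m=1$ and gives the rate $r(\epsilon_bk)$ for some $\epsilon_b<1$. This is $o(r(k))$ when, for instance, $\phi(t)=t/\log t$ for large $t$.

- *Hairer and Mattingly (2011); Cañizo and Mischler (2023).* The affine function of $V(x)+V(x')$ and the two cases of Step 2 below are adapted from the proof of geometric ergodicity in [7]. Applying the drift to signed measures, as in the proof of Lemma 4.1, is taken from [3]. That paper bounds $\sum_k\|\mu P^k\|_{\phi\circ V}$ without coupling. Its subgeometric rates concern individual terms and come from a further interpolation between two weights.

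## 4 Proofs

Assume H1–H2 throughout.

### 4.1 The comparison technique

We prove Proposition 3.1. Consider the seminorms on finite signed measures
$$S_n(\mu)=\frac12\sum_{0\le k<n}r(k)\,\|\mu P^k\|_{\rm TV},$$
with $S_n=0$ for $n\le0$. Recall that $\|\mu P^k\|_{\rm TV}$ is nonincreasing in $k$.

**Step 1: $S_n$ decreases by at most $\psi(S_n)$ per step.** Let $\|\mu\|_{\rm TV}\le2$ and $n\ge1$. Put $u_k=\frac12\|\mu P^k\|_{\rm TV}$ for $k<n$, and $u_n=0$. The weights $p_k=u_k-u_{k+1}$, $0\le k<n$, are nonnegative and their sum is $u_0\le1$. Summation by parts gives
$$S_n(\mu)=\sum_{k<n}p_k\sum_{i\le k}r(i),\qquad S_{n-1}(\mu P)=\sum_{k<n}p_k\sum_{i<k}r(i).$$
By (2.1) and Jensen's inequality,
$$S_n(\mu)-S_{n-1}(\mu P)=\sum_{k<n}p_k\,r(k)\le\sum_{k<n}p_k\,\psi\Big(\sum_{i\le k}r(i)\Big)\le\psi\big(S_n(\mu)\big).\tag{4.1}$$
The inequality between the outer terms is trivial for $n\le0$. Apply it to $(\mu P^i,n-i)$ for $0\le i<j$ and add. Since $S_{n-i}(\mu P^i)\le S_n(\mu)$, we obtain
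$$S_n(\mu)-j\,\psi\big(S_n(\mu)\big)\le S_{n-j}(\mu P^j),\qquad j\ge1.\tag{4.2}$$

**Step 2: $U$ decreases by at least $\psi(U)$ per step.** Fix $x,x'$ and write $U=U(x,x')$. We find $j\in\{1,m\}$ and nonnegative measures $\xi,\xi'$ of equal mass $t$ such that
$$\mu_j^{x,x'}=\xi-\xi',\qquad a\big(\xi(V)+\xi'(V)+ct\big)\le U-j\,\psi(U).\tag{4.3}$$

If $x,x'\in\mathcal D$, take $j=m$, $\xi=P^m(x,\cdot)-\epsilon\nu$ and $\xi'=P^m(x',\cdot)-\epsilon\nu$, so that $t=1-\epsilon$. Since $P^mV\le V+mb$,
$$a\big(\xi(V)+\xi'(V)+ct\big)\le U+a(2mb-\epsilon c)=U-ma\big(\phi(v)-b\big).$$
As $U\le a(2v+c)$, (3.1) gives (4.3).

Otherwise we may assume by symmetry that $V(x)>v$. Take $j=1$, $\xi=P(x,\cdot)$, $\xi'=P(x',\cdot)$ and $t=1$. Since $x\notin\mathcal C$, (1.1) reduces (4.3) to $F(V(x),V(x'))\ge0$, where
$$F(s,s')=a\big(\phi(s)+\phi(s')-b\big)-\psi\big(a(s+s'+c)\big),\qquad s,s'\ge1 .$$
Because $\phi$ is concave and $a\ge1$,
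$$\partial_sF=a\big\{\phi'(s)-\phi'\big(1+a(s+s'+c)\big)\big\}\ge0,$$
and likewise $\partial_{s'}F\ge0$. Thus $F(V(x),V(x'))\ge F(v,1)$, which is nonnegative by (3.1).

**Step 3: comparison.** We show by induction on $n$ that $S_n(\delta_x-\delta_{x'})\le U(x,x')$ for all $x,x'$. This is clear for $n\le0$. Let $n\ge1$ and assume it for all smaller indices. Fix $x,x'$ and take $j,\xi,\xi',t$ from Step 2. If $t>0$, then
$$\xi-\xi'=\frac1t\iint(\delta_y-\delta_{y'})\,\xi(dy)\,\xi'(dy').$$
The triangle inequality and the induction hypothesis give $S_{n-j}(\xi-\xi')\le a(\xi(V)+\xi'(V)+ct)$, and this also holds if $t=0$. Write $S=S_n(\delta_x-\delta_{x'})$, a finite number. By (4.2) and (4.3),
$$S-j\,\psi(S)\ \le\ S_{n-j}(\xi-\xi')\ \le\ U-j\,\psi(U).$$
In particular $1-j\psi(U)/U\ge0$. If $S>U$, then (2.2) would give
$$S-j\,\psi(S)>S\Big(1-j\,\frac{\psi(U)}U\Big)\ge U-j\,\psi(U),$$
a contradiction. So $S\le U$, and the induction is complete.

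Letting $n\to\infty$ gives the first bound of Proposition 3.1. For the second, keep only the term $k=n-1$ of $\sum_kp_kr(k)$ in (4.1). This yields $\frac12r(n-1)\|\mu_{n-1}^{x,x'}\|_{\rm TV}\le\psi(S)\le\psi(U)$. $\square$

### 4.2 Proofs of Theorems 3.2 to 3.4

#### 4.2.1 Preliminary lemmas

Set
$$N_k(x,x')=\|\mu_k^{x,x'}\|_{r(k)+\phi\circ V}=r(k)\|\mu_k^{x,x'}\|_{\rm TV}+\|\mu_k^{x,x'}\|_{\phi\circ V}.$$
The first lemma adds the weight $\phi\circ V$ to Proposition 3.1. The second is needed only for (3.3).

**Lemma 4.1.** *For all $x,x'$,*
$$\sum_kN_k(x,x')\le R\,\big(V(x)+V(x')\big),\qquad\sup_kN_k(x,x')\le R\,\phi\big(V(x)+V(x')\big).$$

**Lemma 4.2.** *For every $\eta>0$, $R_\eta$ is finite and $\sum_kN_k\le R_\eta+2A+(2+\eta)B$.*

#### 4.2.2 Conclusion

For $(\Psi_1,\Psi_2)\in\mathcal I$ we have $\Psi_1(r(k))\,\Psi_2(\phi\circ V)\le r(k)+\phi\circ V$, and hence
$$\Psi_1(r(k))\,\|\mu_k^{x,x'}\|_{\Psi_2(\phi\circ V)}\le N_k(x,x').$$
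The lemmas now give Theorem 3.3 and the first part of Theorem 3.4. The quantity in the second part is at most $\iint N_k\,d\lambda\,d\lambda'$. By Lemma 4.1, $N_k$ tends to $0$ pointwise and is dominated by the integrable function $R\,\phi(V(x)+V(x'))$. So the integral tends to $0$.

In the setting of Theorem 3.2, the stated $a$ is at least $1$. It satisfies (3.1) because
$$\psi\big(a(2v+c)\big)\le a^{1-\alpha}\phi(1+2v+c)=a\big(\phi(v)-b\big).$$
Here $r(k)=\beta(1+\alpha\beta k)^{(1-\alpha)/\alpha}$. It remains to apply (3.2) and Theorem 3.4 with $\Psi_1(s)=s^p$, $\Psi_2(s)=s^{1-p}$ and $p=(\kappa-1)\alpha/(1-\alpha)\in[0,1]$. $\square$

#### 4.2.3 Proof of the lemmas

**Proof of Lemma 4.1.** We drop $x,x'$ from the notation and put $w=V(x)+V(x')$ and $L=1+b/\phi(1)$. Since $|\mu_{k+1}|\le|\mu_k|P$, (1.1) gives
$$\|\mu_{k+1}\|_V+\|\mu_k\|_{\phi\circ V}\le\|\mu_k\|_V+b\,\|\mu_k\|_{\rm TV}.$$
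All these norms are finite, as $P^kV\le V+kb$. Sum over $k<n$, and use Proposition 3.1 together with $r\ge\phi(1)$:
$$\|\mu_n\|_V+\sum_{k<n}\|\mu_k\|_{\phi\circ V}\le w+\frac{2bU}{\phi(1)}\le2LU .$$
Next, $\phi\circ V\le\psi\circ V$. Jensen's inequality for the measure $\frac12|\mu_n|$, followed by (2.2), gives
$$\|\mu_n\|_{\phi\circ V}\le2\psi(LU)\le2L\,\psi(U).$$
Adding the bounds of Proposition 3.1, we get $\sum_kN_k\le2(1+L)U$ and $\sup_kN_k\le2(1+L)\psi(U)$. Finally, $w\ge2$ implies $U\le a(2+c)(w-1)$, and then $\psi(U)\le a(2+c)\phi(w)$ by (2.2). Both claims follow, since $R=2a(2+c)(1+L)$. $\square$

**Proof of Lemma 4.2.** The derivative $(\log r)'=\phi'\circ H^{-1}$ tends to $0$, so $r(n-i)/r(n)\to1$ for each fixed $i$. Hence $r(n)=o\big(\sum_{k<n}r(k)\big)$, and $R_\eta$ is finite. This derivative is also nonincreasing, so $r(k)\,r(0)\le r(l)\,r(k-l)$ for $0\le l\le k$. As $r(l)\ge r(0)$, it follows that
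$$r(k)+\phi\circ V\le\frac{r(l)}{r(0)}\big(r(k-l)+\phi\circ V\big).\tag{4.4}$$
For bounded measurable $g$, the Markov property gives
$$\mu_k^{x,x'}(g)=\bar{\mathbb E}_{x,x'}\big[(g(\Phi_k)-g(\Phi'_k))\mathbf 1_{k<T_0}\big]+\sum_{l\le k}\bar{\mathbb E}_{x,x'}\big[\mu_{k-l}^{\Phi_l,\Phi'_l}(g)\,\mathbf 1_{T_0=l}\big].$$
Take the supremum over bounded $g$ with $|g|\le r(k)+\phi\circ V$, and sum over $k$. The first term contributes at most $2A+2B$, because $\phi(s)+\phi(s')\le2\phi(s+s')$. For the second term, use (4.4) and the bound $\sum_kN_k\le2vR$ on $\mathcal D\times\mathcal D$ from Lemma 4.1. It contributes at most
$$\bar{\mathbb E}_{x,x'}\Big[2vR\,\frac{r(T_0)}{r(0)}\,\mathbf 1_{T_0<\infty}\Big]\le R_\eta+\eta B(x,x'),$$
by the definition of $R_\eta$. $\square$
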